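\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[letterpaper]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{ass}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{center}
{\Large\bf Rates of Convergence with Many Weak Instruments\\ and Many Endogenous Regressors}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\centerline{\bf Abstract}
\smallskip

\noindent{\small We find the best possible rate for estimating one coefficient in a linear IV model with $K$ weak instruments and $p$ endogenous regressors, when the eigenvalues of the concentration matrix have the order of the sampling noise, $\sqrt{Kp}$. As $p\to\infty$ with $p^3/K\to0$, the rate is $p^{-\alpha+o(1)}$ with $\alpha=\frac2\pi\arctan\sqrt\rho$. Here $\rho\in(0,1]$ is a conformal invariant of the spectrum of the concentration matrix. It equals $\min\{1,\mu^2/\sqrt{Kp}\}$ when nearly all eigenvalues equal the smallest one, $\mu^2$. A single estimator, built from a jackknife of growing order, attains this rate for every spectrum under heteroscedasticity of unknown form. No estimator does better, even with Gaussian errors of known covariance. We also give confidence sets of the optimal order of length and a pre-test.

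\smallskip
\noindent\texttt{Key words:} instrumental variables, weak identification, minimax rates, random matrices.

\smallskip
\noindent\texttt{JEL classification codes:} C13, C36, C55.}

\section{Introduction}

Applications of instrumental variables (IV) increasingly combine many instruments with many endogenous regressors. Multivariable Mendelian randomization uses a large number of genetic variants to separate the effects of several exposures. Technology firms use past experiments as instruments for short-term outcomes (van der Laan et al., 2025). Two-pass asset pricing regressions may involve many assets and many candidate factors. Interest often centers on one coefficient, and the other regressors are included to make the exclusion restriction credible.

For one endogenous regressor and $K$ instruments, Mikusheva and Sun (2022) showed that the strength of identification is measured by $\mu^2/\sqrt K$, where $\mu^2$ is the concentration parameter. With $p$ regressors the concentration parameter becomes a matrix, and its natural estimate contains noise of operator norm about $\sqrt{Kp}$. We study the case in which the eigenvalues of this matrix are themselves of order $\sqrt{Kp}$, so that the noise is not a small perturbation. We ask how accurately one coefficient can be estimated, which procedure achieves that accuracy, and whether the data reveal that the other regressors are costly.

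Our main result is that the optimal error is $p^{-\alpha+o(1)}$, with
\begin{equation}\label{eq:alpha}
\alpha=\frac2\pi\arctan\sqrt\rho .
\end{equation}
The spectrum of the concentration matrix determines a region of the complex plane. The number $\rho$ measures how far the smallest eigenvalue is from zero in the hyperbolic geometry of that region. Thus the rate of convergence varies continuously with the strength of the instruments. If the other $p-1$ coefficients were known, the rate would be $p^{-1/2}$. This exponent is attainable exactly when $K$ times the sum of the inverse squared eigenvalues has a limit of at most one. Beyond that boundary the coefficient can still be estimated at a polynomial rate.

We attain (\ref{eq:alpha}) by extending the jackknife from quadratic forms to polynomials of degree about $\log p$. The procedure uses only a bound on the error variances and needs no knowledge of the spectrum. The same statistics give a confidence region that is robust to weak identification, and a consistent pre-test.

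The main technical contribution is the matching lower bound. We couple two data sets with different coefficients by a rotation that nearly commutes with the noisy concentration matrix. The rotation is built one scale at a time, down to almost the spacing between eigenvalues. A loss of a constant factor in the signal strength would change the exponent, and this construction avoids any such loss.

{\bf Relation to the Literature}. The closest econometric work is Mikusheva and Sun (2022). Our lower bound starts from the matrix version of their limit experiment. Jackknife methods (Angrist et al., 1999; Chao et al., 2012; Crudu et al., 2026) allow a fixed number of endogenous regressors. Van der Laan et al.\ (2025) give conditions for asymptotically normal estimation of functionals in a nonparametric model with many instruments. Linear systems with a noisy matrix are studied by Hoffmann and Reiss (2008), Hirshberg (2021) and Meza and Singh (2025). We know of no earlier determination of the exponent in the regime considered here.

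Several ingredients come from other fields. The region that defines $\rho$ appears in free probability (Biane, 1997; Biane and Lehner, 2001). The boundary $\rho=1$ is the known threshold for an outlying eigenvalue to separate from a random spectrum (Baik et al., 2005; Capitaine et al., 2011). We use the local law of Lee et al.\ (2016). Pairing polynomial approximation with moment matching goes back to Lepski et al.\ (1999) and Cai and Low (2011). Kong and Valiant (2017, 2018) use unbiased estimators of matrix powers to learn spectral quantities. Exponents that come from analytic continuation appear in Polyanskiy et al.\ (2017) and Trefethen (2020).

Section \ref{sec:practice} describes what the results mean for applications. Section \ref{sec:weak} defines $\rho$ and states the lower bound. Section \ref{sec:jack} constructs the estimator, Section \ref{sec:pre} gives the pre-test, and Section \ref{sec:concl} concludes. All proofs are in the Appendix.

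\section{Many Endogenous Regressors: Empirical Practice}\label{sec:practice}

With several endogenous regressors, it is common to judge identification by the smallest eigenvalue $\mu^2$ of the concentration matrix (Stock and Yogo, 2005). Suppose first that all but a vanishing fraction of the eigenvalues equal $\mu^2$. Then $\rho=\min\{1,\mu^2/\sqrt{Kp}\}$, and Table \ref{tab} reports the optimal exponent. The loss from weak instruments is gradual. At one third of the threshold strength the rate is $p^{-1/3}$ instead of $p^{-1/2}$.

\begin{table}[h]
\centering
\begin{tabular}{cccccccc}
\hline
$\mu^2/\sqrt{Kp}$ & 0.01 & 0.10 & 0.25 & 1/3 & 0.50 & 0.80 & $\geq1$\\
\hline\hline
$\alpha$ & 0.063 & 0.195 & 0.295 & 1/3 & 0.392 & 0.465 & 1/2\\
\hline
\end{tabular}
\caption{\label{tab}Optimal Exponent When Nearly All Eigenvalues Are Equal}
\end{table}

In general the smallest eigenvalue does not determine the rate. If half of the eigenvalues equal $0.8\sqrt{Kp}$ and half equal $2\sqrt{Kp}$, the exponent is $1/2$ rather than $0.465$. Whether the exponent is $1/2$ depends on
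\begin{equation}\label{eq:kappa}
\kappa_N=K\tr\{(\pi'Z'Z\pi)^{-2}\},
\end{equation}
where $\pi'Z'Z\pi$ is the concentration matrix. The cut-off is one. With a single regressor $\kappa_N^{-1/2}$ is $\mu^2/\sqrt K$.

\section{Weak Identification with Many Regressors}\label{sec:weak}

Consider a scalar outcome $Y_i$, a $p\times1$ vector of endogenous regressors $X_i$, and a $K\times1$ vector of non-random instruments $Z_i$:
\begin{equation}\label{eq:model}
\left\{\begin{array}{l}Y_i=\beta'X_i+e_i,\\ X_i=\pi'Z_i+v_i,\end{array}\right.\qquad i=1,\dots,N.
\end{equation}
The matrix $Z'Z$ has rank $K$, and the parameter of interest is $\beta_1$. Limits are taken as $N\to\infty$ with $p\to\infty$. Put $d=p+1$.

\begin{ass}\label{ass:err}
The reduced-form errors $\epsilon_i=(e_i+\beta'v_i,v_i')'$ are independent, have mean zero, and satisfy $Var(\epsilon_i)\preceq I_d$.
\end{ass}

The identity matrix fixes the units. Let $\Pi=(Z'Z)^{1/2}\pi$, and define
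$$
A=\frac{\Pi'\Pi}{\sqrt{Kp}},\qquad \Theta=(\Pi\beta,\ \Pi),\qquad \Sigma=\frac{\Theta'\Theta}{\sqrt{Kp}} .
$$
We number the rows and columns of $\Sigma$ from $0$ to $p$. The model says that $\Sigma$ has the unit null vector $b=(1,-\beta')'/\sqrt{1+\|\beta\|^2}$. Write $\nu_A$ for the empirical distribution of the eigenvalues of a symmetric matrix $A$, and $\mathcal W$ for the Wasserstein-1 distance.

Fix $B>0$ and $S>2$. The parameter space is $\mathcal P=\{(\beta,\Pi):\|\beta\|\le B,\ \|A\|\le S\}$. For $s>0$ and a probability measure $\nu$ on $[s,S]$, let
$$
\mathcal P(\nu,s,\delta)=\{(\beta,\Pi)\in\mathcal P:\ \lambda_{\min}(A)\ge s,\ \mathcal W(\nu_A,\nu)\le\delta\}.
$$
The rank condition holds throughout this set. To measure the strength of identification, define
$$
F_\nu(z)=\int\frac{d\nu(\lambda)}{|\lambda-z|^2}\in(0,\infty],\qquad \mathcal D_\nu=\{z\in\mathbb C:F_\nu(z)>1\}.
$$
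Note that $\kappa_N=F_{\nu_A}(0)$. The function $F_\nu$ is lower semicontinuous and strictly decreasing in $|\im z|$. Hence $\mathcal D_\nu$ is open and symmetric about the real line, and its components are simply connected. It lies within distance one of the support of $\nu$.

If $F_\nu(0)\le1$, set $\rho=1$. If $F_\nu(0)>1$, then $[0,s]$ lies in one component of $\mathcal D_\nu$. Let $\psi$ be the conformal map from the unit disc $\mathbb D$ onto that component with $\psi(0)=s$ and $\psi'(0)>0$. By symmetry $\psi$ is real and increasing on $(-1,1)$. We define $\rho\in(0,1)$ by
$$
\psi(-\rho)=0 .
$$
In both cases $\alpha=\alpha(\nu,s)$ is given by (\ref{eq:alpha}). For example, if $\nu$ is the point mass at $s<1$, then $\psi(w)=s+w$ and $\rho=s$.

\begin{theorem}\label{thm:lower}
Let $\epsilon_i$ be i.i.d.\ $\mathcal N(0,I_d)$, and let $p^3/K\to0$. For every $s>0$, every probability measure $\nu$ on $[s,S-2]$, and all $\eps,\delta>0$,
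$$
\liminf_{N\to\infty}\ \inf_{\widehat\beta_1}\ \sup_{\mathcal P(\nu,s,\delta)}\Prob\left\{|\widehat\beta_1-\beta_1|\ge p^{-\alpha(\nu,s)-\eps}\right\}\ge\frac12,
$$
where the infimum is over all estimators.
\end{theorem}

Estimators in Theorem \ref{thm:lower} may use $\nu$, $s$ and the error distribution. The restriction of $\nu$ to $[s,S-2]$ keeps the bound $\|A\|\le S$ from being informative.

The following intuition guides both proofs. For a function $f$ that is analytic and bounded by one on $\mathcal D_\nu$, the data determine an entry of $f(\Sigma)$ to accuracy $p^{-1/2}$, and they reveal nothing finer. The coefficient is determined by the part of $\Sigma$ at eigenvalue zero. To isolate that part we need an $f$ that is much larger at zero than on $[s,\infty)$, and $\rho$ determines how well this can be done.

\section{Higher-Order Jackknife}\label{sec:jack}

The jackknife removes the bias of a quadratic form by never multiplying an observation by itself. We apply this principle to powers of $\Sigma$, using groups of observations as in split-sample IV (Angrist and Krueger, 1995).

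\begin{ass}\label{ass:fold}
The sample is split into $n$ non-random groups, with $n/\log p\to\infty$. The instrument matrices of the groups satisfy $Z_{(g)}'Z_{(g)}\succeq Z'Z/(n\sigma_N^2)$ for all $g$, where $\sigma_N\to1$.
\end{ass}

In a judge design such a split exists if the smallest caseload grows faster than $\log p$. In general it exists if the leverages satisfy $\max_iZ_i'(Z'Z)^{-1}Z_i=o(1/\log^2K)$. This follows by applying the matrix Chernoff bound (Tropp, 2012) to a random split.

The groups give independent unbiased estimators of $\Theta$,
$$\widehat\Theta_g=(Z'Z)^{1/2}(Z_{(g)}'Z_{(g)})^{-1}Z_{(g)}'(Y_{(g)},X_{(g)}).$$
We estimate $\Sigma^k$ by the average of
\begin{equation}\label{eq:U}
(Kp)^{-k/2}\ \widehat\Theta_{g_1}'\widehat\Theta_{g_2}\cdots\widehat\Theta_{g_{2k-1}}'\widehat\Theta_{g_{2k}}
\end{equation}
over all tuples of distinct groups. Let $D=\min\{\sqrt{n\log p},\log^2p\}$, and let $f$ be a polynomial of degree at most $D/2$. If $\Phi(\Theta)$ is a linear functional of $f(\Sigma)$, then (\ref{eq:U}) defines by linearity an estimator $\widehat\Phi$.

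\subsection{Variance of the jackknife}

Let $\varsigma=\sigma_N^2n/(n-D)$, which tends to one. Let $\|\nabla^k\Phi\|_F^2$ be the sum of squares of all $k$-th order partial derivatives with respect to the entries of $\Theta$. Define
$$
V_\Phi(\Theta)^2=\sum_{k\ge1}\frac{\varsigma^k}{k!}\|\nabla^k\Phi(\Theta)\|_F^2 .
$$

\begin{lemma}\label{lem:U}
Under Assumptions \ref{ass:err} and \ref{ass:fold}, $\E\widehat\Phi=\Phi(\Theta)$ and $Var(\widehat\Phi)\le V_\Phi(\Theta)^2$.
\end{lemma}

The next lemma shows where $\mathcal D_\nu$ comes from. Put $\bar S=S(1+B^2)+1$, so that $\|\Sigma\|<\bar S$ on $\mathcal P$.

\begin{lemma}\label{lem:var}
Let $p/K\to0$ and $\varsigma\to1$. Fix a smooth Jordan curve $\Gamma$ that surrounds $[0,\bar S]$, and a constant $\bar F\ge1$. Let $\Phi(\Theta)=x'f(\Sigma)y$, where $x,y$ are unit vectors and $f$ has degree $\ell\le D/2$. Then, uniformly over $x$, $y$, $f$ and the parameters in $\mathcal P$ with $F_{\nu_A}\le\bar F$ on $\Gamma$,
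$$
V_\Phi(\Theta)\le C\,(\bar F+o(1))^{\ell}\sqrt{\ell/p}\ \max_\Gamma|f| .
$$
\end{lemma}

\subsection{Rate of the jackknife estimator}

List the non-constant polynomials with rational coefficients as $q_1(\lambda)=\lambda,\ q_2,\ q_3,\dots$ Consider all powers $f=q_j^L$ with $j\le\log p$, $L\ge1$ and degree at most $D/2$. For each of them take the three functionals $f(\Sigma)_{00}$, $f(\Sigma)_{01}$ and $\tr f(\Sigma)/d$. This gives at most $3\log^3p$ functionals $\Phi$. In the manner of an Anderson--Rubin test, collect the parameters that none of them rejects:
$$
\mathcal R=\left\{(\beta,\Pi)\in\mathcal P:\ |\widehat\Phi-\Phi(\Theta)|\le V_\Phi(\Theta)\log^2p\ \text{ for all listed }\Phi\right\}.
$$
By Lemma \ref{lem:U} and Chebyshev's inequality, whatever the strength of identification,
\begin{equation}\label{eq:cover}
\Prob\{(\beta,\Pi)\in\mathcal R\}\ge1-3/\log p .
\end{equation}
The set $\mathcal R$ is compact. Let $(\widehat\beta,\widehat\Pi)$ be a measurable choice of a point of $\mathcal R$ that maximizes $\lambda_{\min}(A)$, or any point of $\mathcal P$ if $\mathcal R$ is empty. This estimator does not depend on $\nu$ or $s$.

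\begin{theorem}\label{thm:upper}
Let Assumptions \ref{ass:err} and \ref{ass:fold} hold, and let $p/K\to0$. For every $s>0$, every probability measure $\nu$ on $[s,S]$ and every $\eps>0$, there is $\delta>0$ such that
$$
\sup_{\mathcal P(\nu,s,\delta)}\Prob\left\{|\widehat\beta_1-\beta_1|> p^{-\alpha(\nu,s)+\eps}\right\}\to0,
$$
uniformly over the error distributions allowed by Assumption \ref{ass:err}.
\end{theorem}

Theorems \ref{thm:lower} and \ref{thm:upper} together show that (\ref{eq:alpha}) is the exact exponent when $p^3/K\to0$. The exponent is not lowered by ignorance of the spectrum, by non-Gaussian errors, or by heteroscedasticity within the variance bound. We also obtain a guarantee in terms of the smallest eigenvalue alone.

\begin{corollary}\label{cor:worst}
Let the conditions of Theorem \ref{thm:upper} hold. Put $\underline\alpha=\frac2\pi\arctan\sqrt{s/(2-s)}$ for $0<s<1$, and $\underline\alpha=1/2$ for $s\ge1$. For every $\eps>0$, $\Prob\{|\widehat\beta_1-\beta_1|>p^{-\underline\alpha+\eps}\}\to0$ uniformly over the parameters in $\mathcal P$ with $\lambda_{\min}(A)\ge s$.
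\end{corollary}

Theorem \ref{thm:lower}, applied to the point mass at $s$, shows that the condition $s\ge1$ for the exponent $1/2$ cannot be relaxed.

\section{Pre-test for Weak Identification}\label{sec:pre}

The exponent is $1/2$ if and only if the limit of $\kappa_N$ in (\ref{eq:kappa}) is at most one. A natural pre-test therefore compares $\widehat\kappa=K\tr\{(\widehat\Pi'\widehat\Pi)^{-2}\}$ with one. A researcher who is willing to assume $\lambda_{\min}(A)\ge s$ can also report the confidence set
$$
CS(s)=\{\beta_1:\ (\beta,\Pi)\in\mathcal R,\ \lambda_{\min}(A)\ge s\}.
$$

\begin{corollary}\label{cor:pre}
Let the conditions of Theorem \ref{thm:upper} hold, and fix $s>0$. Uniformly over the parameters in $\mathcal P$ with $\lambda_{\min}(A)\ge s$, we have $\widehat\kappa-\kappa_N\to^p0$ and $\Prob\{\beta_1\in CS(s)\}\to1$. With $\nu,\eps,\delta$ as in Theorem \ref{thm:upper}, the diameter of $CS(s)$ is at most $2p^{-\alpha(\nu,s)+\eps}$ with probability tending to one, uniformly over $\mathcal P(\nu,s,\delta)$.
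\end{corollary}

Any point of a confidence set is an estimator. So under the conditions of Theorem \ref{thm:lower}, the exponent of this length cannot be improved.

\section{Conclusion}\label{sec:concl}

With many endogenous regressors, the strength of the instruments determines the rate of convergence. We found the exponent for every limiting spectrum and showed that one jackknife estimator attains it under heteroscedasticity.

The results have limits. They determine the risk only up to a factor $p^{o(1)}$, and they assume bounds on $\|\beta\|$ and $\|A\|$. The upper bound holds whenever $p/K\to0$, but the lower bound is proved only for $p^3/K\to0$. The estimator shows what is statistically possible. We have not studied its computation or its behavior in samples of realistic size.

\section*{References}
{\small\setlength{\parindent}{0pt}
Angrist, J.D., Imbens, G.W., and Krueger, A.B. (1999). ``Jackknife Instrumental Variables Estimation.'' \emph{Journal of Applied Econometrics} 14, 57--67.\par
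Angrist, J.D., and Krueger, A.B. (1995). ``Split-Sample Instrumental Variables Estimates of the Return to Schooling.'' \emph{Journal of Business \& Economic Statistics} 13, 225--235.\par
Baik, J., Ben Arous, G., and P\'ech\'e, S. (2005). ``Phase Transition of the Largest Eigenvalue for Nonnull Complex Sample Covariance Matrices.'' \emph{Annals of Probability} 33, 1643--1697.\par
Biane, P. (1997). ``On the Free Convolution with a Semi-circular Distribution.'' \emph{Indiana University Mathematics Journal} 46, 705--718.\par
Biane, P., and Lehner, F. (2001). ``Computation of Some Examples of Brown's Spectral Measure in Free Probability.'' \emph{Colloquium Mathematicum} 90, 181--211.\par
Bubeck, S., Ding, J., Eldan, R., and R\'acz, M.Z. (2016). ``Testing for High-Dimensional Geometry in Random Graphs.'' \emph{Random Structures \& Algorithms} 49, 503--532.\par
Cai, T.T., and Low, M.G. (2011). ``Testing Composite Hypotheses, Hermite Polynomials and Optimal Estimation of a Nonsmooth Functional.'' \emph{Annals of Statistics} 39, 1012--1041.\par
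Capitaine, M., Donati-Martin, C., F\'eral, D., and F\'evrier, M. (2011). ``Free Convolution with a Semicircular Distribution and Eigenvalues of Spiked Deformations of Wigner Matrices.'' \emph{Electronic Journal of Probability} 16, 1750--1792.\par
Chao, J.C., Swanson, N.R., Hausman, J.A., Newey, W.K., and Woutersen, T. (2012). ``Asymptotic Distribution of JIVE in a Heteroskedastic IV Regression with Many Instruments.'' \emph{Econometric Theory} 28, 42--86.\par
Crudu, F., Mellace, G., and S\'andor, Z. (2026). ``Jackknife Instrumental Variable Inference.'' arXiv:2604.15437.\par
Hirshberg, D.A. (2021). ``Least Squares with Error in Variables.'' arXiv:2104.08931.\par
Hoffmann, M., and Reiss, M. (2008). ``Nonlinear Estimation for Linear Inverse Problems with Error in the Operator.'' \emph{Annals of Statistics} 36, 310--336.\par
Jiang, T., and Li, D. (2015). ``Approximation of Rectangular Beta-Laguerre Ensembles and Large Deviations.'' \emph{Journal of Theoretical Probability} 28, 804--847.\par
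Kong, W., and Valiant, G. (2017). ``Spectrum Estimation from Samples.'' \emph{Annals of Statistics} 45, 2218--2247.\par
Kong, W., and Valiant, G. (2018). ``Estimating Learnability in the Sublinear Data Regime.'' \emph{Advances in Neural Information Processing Systems} 31.\par
Lee, J.O., Schnelli, K., Stetler, B., and Yau, H.-T. (2016). ``Bulk Universality for Deformed Wigner Matrices.'' \emph{Annals of Probability} 44, 2349--2425.\par
Lepski, O., Nemirovski, A., and Spokoiny, V. (1999). ``On Estimation of the $L_r$ Norm of a Regression Function.'' \emph{Probability Theory and Related Fields} 113, 221--253.\par
Meza, I., and Singh, R. (2025). ``Canonical Correlation Regression with Noisy Data.'' arXiv:2512.22697.\par
Mikusheva, A., and Sun, L. (2022). ``Inference with Many Weak Instruments.'' \emph{Review of Economic Studies} 89, 2663--2686. arXiv:2004.12445.\par
Polyanskiy, Y., Suresh, A.T., and Wu, Y. (2017). ``Sample Complexity of Population Recovery.'' \emph{Proceedings of the Conference on Learning Theory}.\par
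Stock, J.H., and Yogo, M. (2005). ``Testing for Weak Instruments in Linear IV Regression.'' In \emph{Identification and Inference for Econometric Models}, 80--108.\par
Trefethen, L.N. (2020). ``Quantifying the Ill-Conditioning of Analytic Continuation.'' \emph{BIT Numerical Mathematics} 60, 901--915.\par
Tropp, J.A. (2012). ``User-Friendly Tail Bounds for Sums of Random Matrices.'' \emph{Foundations of Computational Mathematics} 12, 389--434.\par
van der Laan, L., Kallus, N., and Bibaut, A. (2025). ``Nonparametric Instrumental Variable Inference with Many Weak Instruments.'' arXiv:2505.07729.\par}

\section{Appendix with Proofs}

Positive constants $c$ and $C$ do not depend on $N$, and inequalities are asserted for all large $N$. Since $A$ is a principal submatrix of $\Sigma$, their eigenvalues interlace. Hence $\mathcal W(\nu_\Sigma,\nu_A)\le C/p$, and $p$ of the eigenvalues of $\Sigma$ are at least $\lambda_{\min}(A)$.

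A GOE matrix $W$ is a symmetric $d\times d$ matrix with independent $\mathcal N(0,(1+\mathbf 1_{k=l})/d)$ entries for $k\le l$. For fixed symmetric matrices $M_1,M_2$, Pinsker's inequality gives the total variation bound
\begin{equation}\label{eq:shift}
TV(M_1+\sigma W,\ M_2+\sigma W)\le\sqrt d\,\|M_1-M_2\|_F/\sigma .
\end{equation}

We use the following result. It collects the square-root behavior of the density, the strong local law and the rigidity estimate from Section 3 of Lee et al.\ (2016), specialized to Gaussian noise and rescaled to variance $t$.

\begin{lemma}[Lee et al., 2016]\label{lem:local}
Let $H=\Lambda+\sqrt t\,W$, where $t>0$ is fixed, $W$ is GOE, and $\Lambda=\mathrm{diag}(\lambda_0,\dots,\lambda_p)$ is non-random with entries in $[0,S]$. Suppose that $\mathcal W(\nu_\Lambda,\nu_*)\le p^{-1/2}$ for a fixed measure $\nu_*$, and that $tF_{\nu_*}\ge1+c$ and $tF_{\nu_\Lambda}\ge1+c$ on $[0,S]$. For $\im z>0$ let $\mathfrak m(z)$ be the solution with positive imaginary part of
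$$
\mathfrak m(z)=\int\frac{d\nu_\Lambda(\lambda)}{\lambda-\omega(z)},\qquad \omega(z)=z+t\,\mathfrak m(z).
$$
Then $\mathfrak m$ is the Stieltjes transform of a density $\varrho$ supported on an interval $[L_-,L_+]$. On this interval the ratio of $\varrho(x)$ to $\sqrt{(x-L_-)(L_+-x)}$ lies in $[c,C]$. Moreover, there is a sequence $1\le\varphi=p^{o(1)}$ such that the following hold with probability tending to one.

(a) All eigenvalues of $H$ are within $\varphi p^{-2/3}$ of $[L_-,L_+]$.

(b) For all $k,l$ and all $z=x+i\eta$ with $L_--c\le x\le L_++c$ and $\varphi/p\le\eta\le1$,
$$
\left|\big((H-z)^{-1}\big)_{kl}-\frac{\mathbf 1_{k=l}}{\lambda_k-\omega(z)}\right|\le\varphi\left(\sqrt{\frac{\im\mathfrak m(z)}{p\eta}}+\frac1{p\eta}\right).
$$
\end{lemma}

\paragraph{Proof of Theorem \ref{thm:lower}.}
We may take $\eps<1$ and prove the claim with $2\eps$ in place of $\eps$.

\emph{Step 1: the limit experiment.} The statistic $\Xi=(Z'Z)^{-1/2}Z'(Y,X)=\Theta+G$ is sufficient, and $G$ has i.i.d.\ standard normal entries. Given $\Sigma$, draw $\Theta=(Kp)^{1/4}\mathsf U\Sigma^{1/2}$, with $\mathsf U$ uniform among $K\times d$ matrices with orthonormal columns. This does not change $\beta$ or $A$. The law of $\Xi$ is now invariant to left rotations, so $\Xi'\Xi$ is sufficient for $\Sigma$.

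To find the law of $\Xi'\Xi$, we may assume that $\Theta$ vanishes below its top $d\times d$ block $\Theta_1$. Split $G$ into $G_1$ and $G_2$ in the same way. Then
$$
\Xi'\Xi-KI=\Theta'\Theta+(\Theta_1'G_1+G_1'\Theta_1)+(G_1'G_1-dI)+(G_2'G_2-(K-d)I).
$$
Since $d^3/K\to0$, the last term is within $o(1)$ of $\sqrt{(K-d)d}\,W$ in total variation (Jiang and Li, 2015; Bubeck et al., 2016). After this replacement, condition on $G_1$ and apply (\ref{eq:shift}). Dropping the third term costs at most $C\,\E\|G_1'G_1-dI\|_F/\sqrt K\le C\sqrt{d^3/K}$.

What remains is Gaussian, in dimension at most $d^2$. Its covariance, relative to that of $\sqrt{Kd}\,W$, has eigenvalues $1+O((\|\Theta\|^2+d)/K)=1+O(\sqrt{p/K})$. Replacing one covariance by the other costs $O(d\sqrt{p/K})=o(1)$. Thus, uniformly over $\mathcal P$, the matrix $(\Xi'\Xi-KI)/\sqrt{Kp}$ is within $o(1)$ in total variation of
$$
Q=\Sigma+\sqrt{d/p}\;W .
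$$

By Le Cam's two-point argument, it suffices to find two priors on $\Sigma$ with the following properties. Both correspond to parameters in $\mathcal P(\nu,s,\delta)$. One has $\beta_1\ge p^{-\alpha-2\eps}$ and the other has $\beta_1\le-p^{-\alpha-2\eps}$. The two laws of $Q$ are within $o(1)$ in total variation.

If $\rho=1$, fix any admissible $A$ and take $\beta=(\pm p^{-1/2-\eps},0,\dots,0)'$. The two matrices $\Sigma$ differ by $O(p^{-1/2-\eps})$ in Frobenius norm, and (\ref{eq:shift}) finishes the proof. From now on $\rho<1$.

\emph{Step 2: a signed measure that analytic functions barely detect.} Choose $r\in(\rho,1)$ so that $\theta=\arctan\sqrt{\rho/r}$ satisfies $\alpha_r:=2\theta/\pi<\alpha+\eps$. Note that $\alpha_r<1/2$. For small $\iota>0$ put
$$
t=1-\iota,\qquad \chi(\zeta)=(1+\iota)\psi(r\zeta),\qquad \mathcal E=\chi(\overline{\mathbb D}).
$$
Let $\nu_*$ give weight $1-\iota$ to $\nu$ dilated by the factor $1+\iota$, and weight $\iota$ to the uniform distribution on $[(1+\iota)s,S]$. The minimum of $F_\nu$ over the compact set $\psi(r\overline{\mathbb D})$ exceeds one, and $F_{\nu_*}((1+\iota)z)\ge(1-\iota)(1+\iota)^{-2}F_\nu(z)$. We can therefore fix $\iota$ so small that
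$$
tF_{\nu_*}>1\text{ on }\mathcal E,\qquad \iota\le B^2,\qquad (1+\iota)(S-1)\le S,\qquad \mathcal W(\nu_*,\nu)<\delta .
$$
Since $[0,(1+\iota)s]\subset\mathcal E$ and $F_{\nu_*}=\infty$ on $[(1+\iota)s,S]$, we also have $tF_{\nu_*}>1$ on $[0,S]$.

Let $T=\frac2\pi\log p$, $m=\lceil\log^2p\rceil$ and $u_k=(k-\frac12)\pi/T$. For $1\le k\le m$ define
$$
\lambda_0=0,\quad c_0=\frac{e^{\theta^2}}{\cosh T\theta},\qquad
\lambda_k=\chi(\tanh^2u_k),\quad c_k=\frac{2(-1)^ku_ke^{-u_k^2}}{T(u_k^2+\theta^2)} .
$$
Then $\lambda_k\in[(1+\iota)s,S]$ for $k\ge1$, $c_0\ge p^{-\alpha_r}$, and $\sum_k|c_k|\le C$. We claim that for every $g$ analytic near $\mathcal E$,
\begin{equation}\label{eq:quad}
\Big|\sum_{k=0}^mc_kg(\lambda_k)\Big|\le Cp^{-1/2}\max_{\mathcal E}|g| .
\end{equation}
On the strip $|\im u|\le\pi/4$ we have $|\tanh u|\le1$. Integrate
$$
\frac{g(\chi(\tanh^2u))\,e^{-u^2}}{(u-i\theta)\cos Tu}
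$$
around the strip, closing the contour at $\operatorname{Re}u=\pm l\pi/T$ and letting the integer $l$ grow. On the two horizontal lines $|\cos Tu|\ge\sinh(T\pi/4)\ge c\sqrt p$, so the integral is at most $Cp^{-1/2}\max_{\mathcal E}|g|$ in modulus. Since $\tanh^2(i\theta)=-\rho/r$, the residue at $i\theta$ is $c_0g(0)$. The residues at $\pm u_k$ add up to $c_kg(\lambda_k)$. Those with $k>m$ contribute $O(p^{-1})\max_{\mathcal E}|g|$, because $u_m\ge\log p$. This proves (\ref{eq:quad}).

\emph{Step 3: the two priors.} Let $\lambda_{m+1},\dots,\lambda_p$ be equally spaced quantiles of $\nu_*$, and let $\Lambda=\mathrm{diag}(\lambda_0,\dots,\lambda_p)$. Then $\mathcal W(\nu_\Lambda,\nu_*)\le Cm/p$. The map $(z,\nu)\mapsto F_\nu(z)$ is jointly lower semicontinuous. So $tF_{\nu_\Lambda}\ge1+c$ on a fixed neighborhood of $\mathcal E\cup[0,S]$, and Lemma \ref{lem:local} applies.

Taking imaginary parts in the definition of $\omega$ gives $\{1-tF_{\nu_\Lambda}(\omega)\}\im\omega=\im z>0$. Therefore
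\begin{equation}\label{eq:omega}
\mathrm{dist}(\omega(z),\ \mathcal E\cup[0,S])\ge c\qquad\text{whenever }\im z>0 .
\end{equation}

Define vectors $a,w\in\mathbb R^d$, supported on the coordinates $0,\dots,m$, by
$$
a_0=\frac1{\sqrt{1+\iota}},\qquad a_k=\sqrt{\frac{\iota}{(1+\iota)m}}\ \ (1\le k\le m),\qquad w_k=\frac{c_k}{a_k}-a_k\sum_{l=0}^mc_l .
$$
Then $\|a\|=1$, $a'w=0$ and $\|w\|\le C\sqrt m$. By (\ref{eq:quad}) with $g=1$ we have $|\sum_lc_l|\le Cp^{-1/2}$, so $w_0\ge cp^{-\alpha_r}$. By (\ref{eq:quad}) and (\ref{eq:omega}),
\begin{equation}\label{eq:small}
|a'(\Lambda-\omega(z))^{-1}w|\le Cp^{-1/2}\qquad\text{whenever }\im z>0 .
\end{equation}

Let $\mathbf e$ be the basis vector with index $m+1$, let $\tau=p^{-\eps}$, and form the $d\times2$ matrices
$$
E_\pm=(a,\ \mathbf e\pm\tau w).
$$
They have the same diagonal Gram matrix. Let $U_\pm$ be uniform among the orthogonal matrices whose first two columns are the normalized columns of $E_\pm$. Our priors are the laws of $\Sigma_\pm=U_\pm'\Lambda U_\pm$.

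The null vector of $\Sigma_\pm$ is row $0$ of $U_\pm$. Hence $\|\beta\|^2=a_0^{-2}-1=\iota\le B^2$, and
$$
\beta_1=\mp\frac{\tau w_0}{a_0\sqrt{1+\tau^2\|w\|^2}},\qquad |\beta_1|\ge p^{-\alpha-2\eps}.
$$
The matrix $A$ represents the quadratic form $\Lambda$ on the orthogonal complement of $a$. A unit vector $x\perp a$ has $x_0^2\le1-a_0^2$, so $S\ge x'\Lambda x\ge(1+\iota)s\,a_0^2=s$. By interlacing, $\mathcal W(\nu_A,\nu)\le\delta$. Both priors are thus supported in $\mathcal P(\nu,s,\delta)$.

\emph{Step 4: spectral windows.} Let $H=\Lambda+\sqrt t\,W_1$ with $W_1$ GOE, and work on the event of Lemma \ref{lem:local}. Put $J=\lfloor(1-\eps)\log_2p\rfloor$. For $0\le j\le J$, let $\mathcal I_j$ be the partition of $[L_-,L_+]$ into $2^j$ intervals of $\varrho$-mass $2^{-j}$. These partitions are nested. The outer intervals have length at least $c2^{-2J/3}$. We extend them outward by $\varphi p^{-2/3}$, so that each $\mathcal I_j$ covers the spectrum of $H$. This at most doubles their lengths. We have
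\begin{equation}\label{eq:len}
\sum_{I\in\mathcal I_j}|I|^2\le C2^{-j},\qquad \eta\im\mathfrak m(x+i\eta)\le C2^{-j}\quad(x\in I\in\mathcal I_j,\ \eta\le|I|).
\end{equation}
The first bound follows from $|I|^2\le\int_I\varrho\int_I\varrho^{-1}$, applied before the extension, because $\varrho^{-1}$ has a bounded integral. For the second, the square-root shape of $\varrho$ gives $\im\mathfrak m(x+i\eta)\le C(\varrho(x)+\sqrt\eta)$. Both terms are at most a constant times the average of $\varrho$ over $I$.

Let $\mathsf P_I$ be the spectral projector of $H$ on $I$. Let $\varrho_k$ be the probability measure with Stieltjes transform $1/(\lambda_k-\omega(z))$. The imaginary part of this transform is $\im\omega/|\lambda_k-\omega|^2$. So by (\ref{eq:omega}), $\varrho_k$ has a density between $c\varrho$ and $C\varrho$. We claim that for all $k,l$ and all $I\in\mathcal I_j$,
\begin{equation}\label{eq:window}
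|(\mathsf P_I)_{kl}-\mathbf 1_{k=l}\,\varrho_k(I)|\le p^{o(1)}(2^jp)^{-1/2}.
\end{equation}

The left side is $|\Delta(I)|$ for a real signed measure $\Delta$, whose Stieltjes transform $\mathfrak s$ is bounded in Lemma \ref{lem:local}(b). Put $\eta_0=\varphi^2/p$. By (\ref{eq:len}), $\eta|\mathfrak s(x+i\eta)|\le C\varphi(2^jp)^{-1/2}$ for $x\in I$ and $\eta_0\le\eta\le\min\{|I|,1\}$. Replace the segment $I+i\eta_0$ by the other three sides of the rectangle above it that reaches height $\min\{|I|,1\}$. Cauchy's theorem gives
$$
\Big|\int_I\mathfrak s(x+i\eta_0)\,dx\Big|\le C\varphi\,(2^jp)^{-1/2}\log p .
$$
The imaginary part of this integral is $\pi\int h\,d\Delta$, where $h$ is the Poisson smoothing of $\mathbf 1_I$ at scale $\eta_0$. We have $|h(x)-\mathbf 1_I(x)|\le C\eta_0/(\eta_0+\mathrm{dist}(x,\partial I))$. By Lemma \ref{lem:local}(b), the diagonal entries of the resolvent are bounded at height $\eta_0$. With the Cauchy--Schwarz inequality, this shows that $|\Delta|$ gives mass at most $C\eta_0$ to every interval of length $\eta_0$. Hence $\int|h-\mathbf 1_I|\,d|\Delta|\le C\eta_0\log p$, and (\ref{eq:window}) follows.

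Now let $\Psi_\pm(I)=E_\pm'\mathsf P_IE_\pm$. The vectors $a,w,\mathbf e$ have $p^{o(1)}$ non-zero coordinates and norms at most $p^{o(1)}$. So (\ref{eq:window}) extends to bilinear forms in these vectors. Since $2^j\le p^{1-\eps}$, the error is $o(2^{-j})$. For $I\in\mathcal I_j$ we obtain
\begin{equation}\label{eq:gram}
c2^{-j}I_2\preceq\Psi_\pm(I)\preceq C2^{-j}I_2,\qquad \|\mathsf P_Iw\|^2\le p^{o(1)}2^{-j}.
\end{equation}

The non-zero entries of $\Psi_+(I)-\Psi_-(I)$ are $2\tau a'\mathsf P_Iw$ and $4\tau\mathbf e'\mathsf P_Iw$. The leading term of $\mathbf e'\mathsf P_Iw$ in (\ref{eq:window}) is zero, because the two vectors have disjoint supports. The leading term of $a'\mathsf P_Iw$ is $\sum_ka_kw_k\varrho_k(I)$. By (\ref{eq:small}), Stieltjes inversion and (\ref{eq:len}), its modulus is at most $C|I|p^{-1/2}\le C(2^jp)^{-1/2}$. Thus $\|\Psi_+(I)-\Psi_-(I)\|\le\tau p^{o(1)}(2^jp)^{-1/2}$. Put $N_I=\Psi_+(I)^{-1/2}\Psi_-(I)^{1/2}$. In view of (\ref{eq:gram}),
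\begin{equation}\label{eq:N}
\|N_I-I_2\|\le C2^j\|\Psi_+(I)-\Psi_-(I)\|\le\tau p^{o(1)}\sqrt{2^j/p}.
\end{equation}

\emph{Step 5: a rotation that nearly commutes with $H$.} We use an elementary fact. Suppose that two-column matrices $E$ and $\widetilde E$ have the same Gram matrix $\Psi\succ0$. Then some orthogonal $O$ satisfies
$$
OE=\widetilde E,\qquad\|O-\mathrm{Id}\|_F\le C\|(E-\widetilde E)\Psi^{-1/2}\|_F .
$$
To see this, reduce to $\Psi=I_2$. A unit vector $x$ can be sent to a unit vector $\tilde x$ by an orthogonal map within $\sqrt2\|x-\tilde x\|$ of the identity in Frobenius norm. Apply this to the first columns. Then apply it to the second columns, within the orthogonal complement of the first.

We move from $E_+$ to $E_-$ through the matrices
$$
E_j=\sum_{I\in\mathcal I_j}\mathsf P_IE_+N_I\quad(0\le j\le J),\qquad E_{J+1}=E_- .
$$
Since $E_+'E_+=E_-'E_-$, we have $E_0=E_+$. For $I\in\mathcal I_j$, both $\mathsf P_IE_j$ and $\mathsf P_IE_{j+1}$ have Gram matrix $\Psi_-(I)$, because $\Psi_-$ is additive over intervals. The elementary fact gives an orthogonal map $O_I$ of the range of $\mathsf P_I$ that sends the first to the second. By (\ref{eq:gram}) and (\ref{eq:N}),
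$$
\|O_I-\mathrm{Id}\|_F\le\tau p^{o(1)}\sqrt{2^j/p}\quad(j<J),\qquad \|O_I-\mathrm{Id}\|_F\le\tau p^{o(1)}\quad(j=J).
$$
For $j=J$ we used $\mathsf P_I(E_J-E_-)=\mathsf P_IE_+(N_I-I_2)+(0,\,2\tau\mathsf P_Iw)$.

Let $O_j$ be the direct sum of the maps $O_I$ over $I\in\mathcal I_j$. On the range of $\mathsf P_I$, the matrix $H$ is within $|I|/2$ of a multiple of the identity. Hence, by (\ref{eq:len}),
$$
\|HO_j-O_jH\|_F^2\le\sum_{I\in\mathcal I_j}|I|^2\|O_I-\mathrm{Id}\|_F^2\le\tau^2p^{o(1)}2^{-J}\le p^{-1-\eps+o(1)} .
$$
The product $O=O_J\cdots O_0$ satisfies $OE_+=E_-$. Since $J\le\log_2p$,
\begin{equation}\label{eq:comm}
\|O'HO-H\|_F\le\sum_{j=0}^J\|HO_j-O_jH\|_F\le p^{-1/2-\eps/2+o(1)} .
\end{equation}

\emph{Step 6: the coupling.} Off the event of Lemma \ref{lem:local}, let $O$ be any fixed orthogonal matrix with $OE_+=E_-$. Draw $U_+$ independently of $H$, and set $U_-=OU_+$. Given $H$, the matrix $U_-$ has the law required in Step 3. So it too is independent of $H$. Let $W_2$ be an independent GOE matrix. By rotation invariance of the GOE, the matrices
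$$
Q_\pm=U_\pm'HU_\pm+\sqrt{d/p-t}\;W_2
$$
have the laws of $Q$ under the two priors. Condition on $(H,U_+)$, and apply (\ref{eq:shift}) and (\ref{eq:comm}), noting that $d/p-t\ge\iota$. The total variation distance between the two laws is at most $p^{-\eps/2+o(1)}+o(1)$. $\Box$

\paragraph{Proof of Lemma \ref{lem:U}.}
Write $\widehat\Theta_g=\Theta+\xi_g$. Here $\xi_g=\sum_{i\in g}h_i\epsilon_i'$, with $h_i=(Z'Z)^{1/2}(Z_{(g)}'Z_{(g)})^{-1}Z_i$. Assumption \ref{ass:fold} gives $\sum_{i\in g}h_ih_i'\preceq n\sigma_N^2I$. So the covariance matrix of the entries of $\xi_g$ is
$$\sum_{i\in g}h_ih_i'\otimes Var(\epsilon_i)\preceq n\sigma_N^2I.$$
Expanding (\ref{eq:U}) by multilinearity gives the Hoeffding decomposition
$$
\widehat\Phi=\Phi(\Theta)+\sum_{k\ge1}\frac{(n-k)!}{n!}\sum_{g_1<\dots<g_k}\nabla^k\Phi(\Theta)[\xi_{g_1},\dots,\xi_{g_k}].
$$
The random terms have mean zero and are uncorrelated. By independence, each multilinear form has second moment at most $(n\sigma_N^2)^k\|\nabla^k\Phi\|_F^2$. There are $\binom nk$ forms of order $k$, and $n^k(n-k)!/n!\le(n/(n-D))^k$ for $k\le D$. Summing gives the bound. $\Box$

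\paragraph{Proof of Lemma \ref{lem:var}.}
A prime denotes transposition without conjugation. Write $\Phi(\Theta+G)=\sum_{k\le2\ell}\Phi_k(G)$, with $\Phi_k$ homogeneous of degree $k$. If $G$ has i.i.d.\ standard \emph{complex} normal entries, then $\E|\Phi_k(G)|^2=\|\nabla^k\Phi\|_F^2/k!$. For $z\in\Gamma$ put $R=(z-\Sigma)^{-1}$ and
$$
M=\begin{pmatrix}z\sqrt p\,I_d&-\Theta'\\-\Theta&\sqrt K\,I_K\end{pmatrix}^{-1},\qquad \mathbb G=\begin{pmatrix}0&G'\\G&0\end{pmatrix}.
$$
The matrix $M$ is symmetric, with blocks
$$
M_{11}=\frac R{\sqrt p},\qquad M_{21}=\frac{\Theta R}{\sqrt{Kp}},\qquad M_{22}=\frac1{\sqrt K}\Big(I_K+\frac{\Theta R\Theta'}{\sqrt{Kp}}\Big).
$$
We have $\|R\|\le C$, $\|\Theta\|^2\le\bar S\sqrt{Kp}$ and $\operatorname{rank}\Theta\le p$. Hence $\|M\|\le C/\sqrt p$ and $\|M\|_F\le C$. Also $\|M_{11}\|_F^2\le\bar F+o(1)$, $\|M_{21}\|_F^2\le C\sqrt{p/K}$ and $\|M_{22}\|_F^2\le1+Cp/K$. Therefore
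\begin{equation}\label{eq:rows}
\|M_{i1}\|_F^2+\|M_{i2}\|_F^2\le\bar F+o(1),\qquad i=1,2 .
\end{equation}
Pad $x$ and $y$ with zeros. Cauchy's formula and the resolvent expansion give
\begin{equation}\label{eq:cauchy}
\Phi_k(G)=\frac{\sqrt p}{2\pi i}\oint_\Gamma f(z)\;x'M(\mathbb GM)^ky\;dz .
\end{equation}
This holds for small $G$, and hence for all $G$ by homogeneity.

We bound $\E|x'M(\mathbb GM)^ky|^2$ by Wick's formula. Products of two unconjugated entries of $G$ have mean zero. So the expectation is a sum over matchings and orientations. A \emph{matching} pairs each of the $k$ factors $\mathbb G$ with one factor of the conjugate product, either directly or with a transposition. An \emph{orientation} selects one of the two non-zero blocks in each of the $k$ factors. Each resulting term is a product of traces and of two bilinear forms in the vectors $x,y$. Within each trace or form, blocks of $M$ alternate with blocks of $\overline M$.

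Call one of the $k-1$ interior factors $M$ \emph{intact} if it lies in a trace of length two. It then contributes $\|M_{ij}\|_F^2$ for the relevant block. Suppose that $u$ interior factors are not intact. They cut the sequence of factors $\mathbb G$ into $u+1$ runs. Each run is matched to a run of the conjugate product, in the same or the reverse order. The number of such matchings is therefore at most
$$\binom{k-1}u(u+1)!\,2^{u+1}\le2(2k^2)^u.$$

In the two products together, $2u$ interior factors and four end factors are not accounted for. They lie in the two bilinear forms or in traces of length at least four. A bilinear form of length $l$ is at most $\|M\|^l$. A trace of length $l\ge4$ is at most $\|M\|_F^2\|M\|^{l-2}\le(C/\sqrt p)^{l/2}$. The end factors lie in the bilinear forms, so all these factors contribute at most $(C/\sqrt p)^{u+4}$, for any orientation.

Now sum over orientations from left to right. The orientation of one factor $\mathbb G$ fixes the row block of the next $M$, and the following orientation selects its column block. By (\ref{eq:rows}), each intact factor gives at most $\bar F+o(1)$. The first orientation and each non-intact factor give at most $2$. Since $k\le\log^2p$,
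$$
\E|x'M(\mathbb GM)^ky|^2\le\frac{C(\bar F+o(1))^k}{p^2}\sum_{u\ge0}\Big(\frac{Ck^2}{\sqrt p}\Big)^u\le\frac{C(\bar F+o(1))^k}{p^2}.
$$
By (\ref{eq:cauchy}) and Minkowski's inequality, $\E|\Phi_k(G)|^2\le Cp^{-1}(\bar F+o(1))^k\max_\Gamma|f|^2$. Multiply by $\varsigma^k$ and sum over $1\le k\le2\ell$. $\Box$

\paragraph{Proof of Theorem \ref{thm:upper}.}
Let $(\beta,\Pi)\in\mathcal P(\nu,s,\delta)$. By (\ref{eq:cover}), we may work on the event that $(\beta,\Pi)\in\mathcal R$. Let $(\widetilde\beta,\widetilde\Pi)$ be any point of $\mathcal R$ with $\lambda_{\min}(\widetilde A)\ge s$. The estimator is such a point. For every listed $\Phi$,
\begin{equation}\label{eq:two}
|\Phi(\widetilde\Theta)-\Phi(\Theta)|\le\{V_\Phi(\widetilde\Theta)+V_\Phi(\Theta)\}\log^2p .
\end{equation}

First take $\Phi=\tr\Sigma^k/d$ with $k$ fixed. It is an average of diagonal entries, and $V_\Phi$ is a seminorm in $\Phi$. Lemma \ref{lem:var}, applied on the circle $|z|=\bar S+1$ with $\bar F=1$, gives $V_\Phi=O(p^{-1/2})$ uniformly over $\mathcal P$. So each moment of $\nu_{\widetilde\Sigma}-\nu_\Sigma$ tends to zero. The supports are bounded, and therefore, uniformly,
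\begin{equation}\label{eq:spec}
\mathcal W(\nu_{\widetilde A},\nu_A)\to0 .
\end{equation}
Both points thus belong to $\mathcal P(\nu,s,2\delta)$.

Next take $q,h_0,h_1$ and $\Gamma$ from Lemma \ref{lem:poly} below, with $\alpha':=h_0/(2h_0+2h_1)>\alpha-\eps/2$. They do not depend on $\delta$. Let $f=q^L$ with $L=\lceil\log p/(2h_0+2h_1)\rceil$. Its degree is $O(\log p)$, so $f$ is listed for large $N$. Since $f(0)=1$ and the other eigenvalues of $\Sigma$ lie in $[s,\bar S]$,
$$
\|f(\Sigma)-bb'\|\le e^{-h_0L}\le p^{-\alpha'},
$$
and the same holds for $\widetilde\Sigma$ and $\tilde b$.

On $\Gamma$ we have $F_\nu\le1$. Hence $F_{\nu_A}\le1+C\delta$ on $\Gamma$ throughout $\mathcal P(\nu,s,2\delta)$, with $C$ independent of $\delta$. For $\Phi=f(\Sigma)_{00}$ and $\Phi=f(\Sigma)_{01}$, Lemma \ref{lem:var} gives
$$
V_\Phi\le p^{C\delta+o(1)}\,e^{h_1L}\,p^{-1/2}\le p^{-\alpha'+C\delta+o(1)} .
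$$
By (\ref{eq:two}), both $|\tilde b_0^2-b_0^2|$ and $|\tilde b_0\tilde b_1-b_0b_1|$ are at most $p^{-\alpha'+C\delta+o(1)}$. Finally, $\beta_1=-b_0b_1/b_0^2$ and $b_0^2\ge1/(1+B^2)$, and likewise for $\widetilde\beta_1$. Choosing $\delta$ with $C\delta<\eps/2$ gives
\begin{equation}\label{eq:final}
|\widetilde\beta_1-\beta_1|\le p^{-\alpha+\eps}.\qquad\Box
\end{equation}

\begin{lemma}\label{lem:poly}
Let $\nu$ be a probability measure on $[s,S]$, and let $\eps>0$. There exist $h_0,h_1>0$ with $h_0/(2h_0+2h_1)>\alpha(\nu,s)-\eps$, a polynomial $q$ with rational coefficients, and a smooth Jordan curve $\Gamma$ that surrounds $\overline{\mathcal D}_\nu\cup[0,\bar S]$, such that
$$
q(0)=1,\qquad |q|<e^{-h_0}\text{ on }[s,\bar S],\qquad |q|<e^{h_1}\text{ on }\Gamma .
$$
\end{lemma}

\paragraph{Proof of Lemma \ref{lem:poly}.}
Let $\mathcal K=\overline{\mathcal D}_\nu\cup[-1,\bar S]$. This compact set is a union of vertical segments centered on the points of $[-1,\bar S]$. So its complement is connected, and its open $\eta$-neighborhood $\mathcal K_\eta$ is simply connected. At non-real points of $\mathcal K$ we have $F_\nu\ge1$, and $F_\nu$ is strictly decreasing in $|\im z|$. Hence the interior of $\mathcal K$ is $\mathcal D_\nu$.

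Let $\psi_\eta$ be the conformal map of $\mathbb D$ onto $\mathcal K_\eta$ with $\psi_\eta(0)=s$ and $\psi_\eta'(0)>0$. Define $\rho_\eta\in(0,1)$ by $\psi_\eta(-\rho_\eta)=0$. We claim that $\liminf_{\eta\to0}\rho_\eta\ge\rho$. Suppose instead that $\rho_\eta\to r<\rho$ along a sequence. By Montel's theorem, a subsequence of $\psi_\eta$ converges to an analytic map $\psi_*:\mathbb D\to\mathcal K$ with $\psi_*(0)=s$ and $\psi_*(-r)=0$. This map is not constant, so its image is open and lies in $\mathcal D_\nu$. In particular $F_\nu(0)>1$. Schwarz's lemma, applied to $\psi^{-1}\circ\psi_*$, gives $\rho\le r$, a contradiction.

Fix $\eta$ so that $\theta=\arctan\sqrt{\rho_\eta}$ satisfies $2\theta/\pi>\alpha-\eps$. For $T>0$ define
$$
g(z)=\frac{\cos\big(T\operatorname{artanh}\sqrt{\psi_\eta^{-1}(z)}\,\big)}{\cosh T\theta},\qquad z\in\mathcal K_\eta .
$$
The numerator is even in the square root, so $g$ is analytic. It is real on the real line, and $g(0)=1$. On $[s,\bar S]$ the argument of the cosine is real, so $|g|<2e^{-T\theta}$. The function $\operatorname{artanh}$ maps $\mathbb D$ into the strip $|\im u|<\pi/4$, so $|g|<2e^{T(\pi/4-\theta)}$ on $\mathcal K_\eta$.

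Put $h_0=T\theta-\log2$ and $h_1=T\pi/4-h_0$. As $T\to\infty$, $h_0/(2h_0+2h_1)\to2\theta/\pi$. Fix $T$ so large that $h_0>0$ and this ratio exceeds $\alpha-\eps$. By Runge's theorem, polynomials approximate $g$ uniformly on $\mathcal K$. Take real parts of their coefficients, round them to rationals, and set the constant term to one. The results still approximate $g$. This yields $q$ with $q(0)=1$, $|q|<e^{-h_0}$ on $[s,\bar S]$, and $|q|<e^{h_1}$ on $\mathcal K$.

By continuity, the last bound holds on $\mathcal K_{\eta'}$ for some $\eta'>0$. Let $\Gamma$ be the image under $\psi_{\eta'}$ of a circle of radius close enough to one. $\Box$

\paragraph{Proof of Corollary \ref{cor:worst}.}
Let $\nu$ be a probability measure on $[s,S]$. If $s\ge1$, then $F_\nu(0)\le1$ and $\rho=1$. Suppose that $s<1$ and $\rho<1$. The set $\mathcal D_\nu$ lies in the half-plane $\operatorname{Re}z>s-1$, so $(\psi-s)/(\psi-s+2)$ maps $\mathbb D$ into itself and fixes zero. Schwarz's lemma at $-\rho$ gives $\rho\ge s/(2-s)$. Thus $\alpha(\nu,s)\ge\underline\alpha$ in every case. The probability measures on $[s,S]$ form a compact set under $\mathcal W$, so finitely many of the neighborhoods in Theorem \ref{thm:upper} cover them. $\Box$

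\paragraph{Proof of Corollary \ref{cor:pre}.}
The proof of (\ref{eq:spec}) used only that both points belong to $\mathcal R$. On the event in (\ref{eq:cover}), the true and the estimated spectra lie in $[s,S]$, where $\lambda^{-2}$ is Lipschitz. Since $\kappa_N=\int\lambda^{-2}d\nu_A$, this gives $\widehat\kappa-\kappa_N\to^p0$. Coverage follows from (\ref{eq:cover}). The bound on the diameter follows from (\ref{eq:final}), which holds for every point of $CS(s)$. $\Box$

\end{document}
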